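\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,mathtools,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bbG}{\mathbb G}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcI}{\mathcal I}
\newcommand{\mcU}{\mathcal U}
\newcommand{\Lb}{\mathcal L^{b,0}_{\mathbb G}}
\newcommand{\Ld}{\mathcal L^{\infty,d}_{\mathbb G}}
\newcommand{\Bell}{\mathsf B}
\newcommand{\ett}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}

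\begin{document}

\title{Discrete-time risk-aware optimal switching\\ with randomly summable costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infinite-horizon optimal switching under a nested risk mapping, with a general filtration and non-adapted costs, is known to be well posed when the costs have a deterministic summable bound. We ask instead for a uniform bound on the conditional first two moments of the costs, summed over the future. Suppose that the costs and the finite-horizon values are uniformly bounded, and that the risk mapping, which need not be convex, is continuous under bounded convergence and satisfies a one-period sensitivity inequality. We characterise the optimal strategies, and show that the value process gives the only bounded solution of the reflected backward stochastic difference equations which vanishes almost surely at infinity. For a law-invariant risk measure both conditions are necessary if the result is to hold on every filtered probability space. They are made explicit in the convex law-invariant case.

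\medskip\noindent
\textbf{Key words:} infinite horizon, optimal switching, risk measures, reflected backward stochastic difference equations, comparison principle.

\smallskip\noindent
\textbf{MSC2020 Classification:} 60G40, 93E20, 91G70.
\end{abstract}

\section{Introduction}

\subsection{Optimal switching on an infinite horizon}

An operator who moves a system between finitely many modes may be sensitive to risk, and may observe some of the resulting costs late or never. Martyr, Moriarty and Perninge \cite{MMP} solved this problem in discrete time for an arbitrary filtration and an arbitrary nested risk mapping. On the infinite horizon their Theorems 3.5 and 3.9 give an optimal strategy, and identify the value process with the unique solution, tending to zero in $L^\infty$, of a system of reflected backward stochastic difference equations (RBS$\Delta$Es). Their hypothesis is that the costs at time $t$ are bounded by a \emph{deterministic} number $k_t$, with $\sum_t k_t<\infty$.

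This hypothesis suits discounting at a fixed rate. It excludes a plant which is run until a geometrically distributed failure time, a single payment at an unbounded random date, constant switching costs, and centred noise of size $1/t$. None of these causes difficulty under the linear expectation. Under a risk mapping they may, since one-period distortions compound along the nesting. Our aim is to find the risk mappings for which the theory survives.

\subsection{Setup and related work}

Let $(\Omega,\mcF,\PP)$ be a probability space with a filtration $\bbG=\{\mcG_t\}_{t\ge0}$, and let $\mcI=\{1,\dots,m\}$, $m\ge2$, be the set of modes. The running costs $g_i(t)$ and switching costs $c_{i,j}(t)$ are essentially bounded and $\mcF$-measurable, with $c_{i,i}(t)=0$. They need not be adapted. We write
\[
\tilde g_{i,j}(t)\coloneqq g_j(t)+c_{i,j}(t).
\]
In place of a deterministic bound we assume that the costs are uniformly bounded, and that the conditional means and second moments of the running costs have a uniformly bounded potential (Assumption \ref{ass:costs}). Of the switching costs, only the negative parts have to be summable in this sense. Our results are as follows.
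\begin{enumerate}[(i)]
\item Let the risk mapping satisfy the continuity condition (C) and the sensitivity inequality (S) of Definition \ref{def:cond}. Then the RBS$\Delta$Es have a bounded solution vanishing almost surely at infinity if and only if the finite-horizon values are uniformly bounded. In that case the solution is unique and is given by the value process, and a strategy is optimal if and only if it attains the minimum in the dynamic programming equations (Theorems \ref{thm:ver} and \ref{thm:rbsde}).
\item For a law-invariant risk measure, convex or not, (C) and (S) are also necessary for the value process to give the unique solution in all such problems (Theorem \ref{thm:nec}).
\item For a convex law-invariant risk measure, (C) and (S) amount to two explicit bounds by the variance, one on the risk premium and one on the subgradients. The first alone is necessary and sufficient for the smaller class of costs dominated by random variables $k_t$, observed at time $t+1$, with $\sum_tk_t\in L^\infty$ (Theorem \ref{thm:convex}).
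\end{enumerate}
No condition like (C) or (S) appears in \cite{MMP}. By (ii), such conditions cannot be avoided for our class of costs. For arbitrary risk mappings we also record the exact condition for solvability in the space used in \cite{MMP} (Proposition \ref{prop:uniform}). This elementary statement contains the two theorems quoted above.

The closest earlier work is \cite{MMP}, which builds on the finite-state theory of \cite{ACJ}. Undiscounted risk-averse control has been treated for transient Markov models, under coherent risk measures and a risk-transience condition in \cite{CR}, and under entropic criteria in \cite{SGP}. Grigorova and Aldalbahi \cite{GA} study infinite-horizon stopping under general nonlinear evaluations, and obtain $\eps$-optimal times under an assumption on the limiting behaviour of the multi-period evaluations. The behaviour at infinity of dynamic risk measures is studied in \cite{FP,EK}. Backward difference equations are treated with non-Lipschitz drivers on a finite horizon in \cite{CS}, and in the discounted and ergodic cases in \cite{AC}. We do not know of an earlier necessary and sufficient condition on the one-period risk measure for the problem considered here.

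Several of our tools are adapted from other settings. The exponential estimate in Lemma \ref{lem:apriori} follows the theory of quadratic backward equations \cite{Kob,BEK}, and the convex case of Lemma \ref{lem:comp} uses the device of Briand and Hu \cite{BH}. The use of upper and lower limits with a comparison principle goes back to Barles and Perthame \cite{BP}. Condition (S) is modelled on the $A_\infty$ condition for exponential martingales \cite{Kaz}. To prove its necessity we construct an extremal function in the manner of Burkholder \cite{Bur}.

Section \ref{sec:finite} gives finite-horizon estimates, which are used in Section \ref{sec:infinite} to solve the infinite-horizon problem. Section \ref{sec:nec} proves the converse results. Two examples follow in Sections \ref{sec:shortfall} and \ref{sec:plant}, and the appendix collects properties of risk mappings.

\section{Finite-horizon estimates under general filtration}\label{sec:finite}

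We use the following conventions.
\begin{itemize}
\item Relations between random variables hold almost surely. For $y\in\R^m$ we put $|y|=\max_i|y^i|$, and $\|\cdot\|$ is the $L^\infty$ norm. A process $Y$ is \emph{bounded} if $\sup_t\|Y_t\|<\infty$.
\item $\EE_t$ and $\Var_t$ are the conditional mean and variance given $\mcG_t$, and
\[
\alpha_t(X)\coloneqq|\EE_t[X]|+\EE_t[X^2].
\]
\item $\rho=\{\rho_t\}$ is a conditional risk mapping. Thus each $\rho_t\colon L^\infty_\mcF\to L^\infty_{\mcG_t}$ is monotone, $\rho_t(0)=0$, and $\rho_t(X+Z)=\rho_t(X)+Z$ for $Z\in L^\infty_{\mcG_t}$. Consequently $\|\rho_t(X)-\rho_t(X')\|\le\|X-X'\|$, and $\rho_t$ is local: $\ett_F\rho_t(X)=\rho_t(\ett_FX)$ for $F\in\mcG_t$ (see \cite[Appendix A.1]{MMP}).
\item For a sequence $W$ in $L^\infty_\mcF$ and $Z\in L^\infty_{\mcG_T}$, the aggregated risk is
\[
\rho_{T,T}(W;Z)=Z,\qquad \rho_{t,T}(W;Z)=\rho_t\big(W_t+\rho_{t+1,T}(W;Z)\big),\quad t<T.
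\]
\item $\mcU^i_t$ is the set of adapted $\mcI$-valued strategies $(\xi_s)_{s\ge t-1}$ with $\xi_{t-1}=i$, and $W^\xi_s\coloneqq\tilde g_{\xi_{s-1},\xi_s}(s)$.
\item $C$ denotes a constant which may change from line to line and never depends on time or on the horizon.
\end{itemize}

\subsection{Dynamic programming equations}

For $\R^m$-valued $Y$ and $\zeta$, with components in $L^\infty_{\mcG_{t+1}}$ and $L^\infty_{\mcG_T}$ respectively, put
\[
(\Bell_tY)^i\coloneqq\min_{j\in\mcI}\rho_t\big(\tilde g_{i,j}(t)+Y^j\big),\qquad
V_{t,T}(\zeta)\coloneqq\Bell_t\cdots\Bell_{T-1}\zeta,\qquad V_{t,T}\coloneqq V_{t,T}(0).
\]
We call $\xi\in\mcU^i_t$ \emph{greedy} for an adapted process $Y$ if
\begin{equation}\label{eq:greedy}
\xi_s\in\argmin_{j\in\mcI}\rho_s\big(\tilde g_{\xi_{s-1},j}(s)+Y^j_{s+1}\big)
\end{equation}
at every time $s\ge t$ under consideration. Choosing the least minimiser gives such a strategy. By \cite[Theorem 2.3]{MMP}, or by backward induction and locality,
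\begin{equation}\label{eq:finite}
V^i_{t,T}(\zeta)\le\rho_{t,T}\big(W^\xi;\zeta^{\xi_{T-1}}\big),\qquad\xi\in\mcU^i_t,
\end{equation}
with equality when $\xi$ is greedy for $V_{\cdot,T}(\zeta)$. Moreover,
\begin{equation}\label{eq:nonexp}
\|V_{t,T}(\zeta)-V_{t,T}(\zeta')\|\le\|\zeta-\zeta'\|.
\end{equation}

\subsection{Conditions on the risk mapping}

\begin{defn}\label{def:cond}
We consider the following properties of $\rho$.
\begin{description}
\item[(C)] For each $t$, if $\sup_n\|X_n\|<\infty$ and $X_n\to X$ almost surely, then $\rho_t(X_n)\to\rho_t(X)$ almost surely.
\item[(S)] For each $K>0$ there is a non-decreasing $u\in C^2(0,\infty)$ with $u(0+)=-\infty$ such that
\begin{equation}\label{eq:S}
u\big(\rho_t(X')-\rho_t(X)\big)\ge\EE_t\big[u(X'-X)\big]-\Var_t(X)-\Var_t(X')
\end{equation}
for all $t$, whenever $\|X\|,\|X'\|\le K$ and $X'-X$ is bounded below by a positive constant.
\item[(Q)] For each $K>0$ there is $C_K\ge1$ such that, for all $t$ and $\|X\|\le K$,
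\[
|\rho_t(X)-\EE_t[X]|\le C_K\Var_t(X).
\]
\end{description}
\end{defn}

Condition (C) is the Lebesgue property. Condition (S) is a quantitative form of the strong sensitivity used in \cite{MMP}, and in Section \ref{sec:shortfall} it holds with $u$ a multiple of the logarithm. Condition (Q) is a uniform version of second-order risk aversion in the sense of Segal and Spivak \cite{SS}. By Lemma \ref{lem:SQ}, (S) implies (Q). By Lemma \ref{lem:QC}, (Q) implies (C) when $\rho$ is convex.

\subsection{Estimates which do not depend on the horizon}

An adapted scalar process $S$ is a \emph{$W$-subsolution} on $[t,T]$ if $S_s\le\rho_s(W_s+S_{s+1})$ for $t\le s<T$. It is a \emph{$W$-supersolution} if the reverse inequalities hold.

\begin{lem}\label{lem:apriori}
Suppose that (Q) holds. Let $S$ be a $W$-subsolution on $[t,T]$, let $w_s\ge W_s$, and suppose that $S$, $W$ and $w$ are bounded by $K$. Put $\Gamma=\EE_t\big[\sum_{s=t}^{T-1}\alpha_s(w_s)\big]$. Then
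\begin{gather}
S_t\le C\big(\EE_t[S_T^+]+\Gamma\big),\label{eq:size}\\
\EE_t\Big[\sum_{s=t}^{T-1}\big(\Var_s(W_s+S_{s+1})+|w_s-W_s|\big)\Big]\le C(1+\Gamma),\label{eq:energy}
\end{gather}
where $C$ depends only on $K$ and $C_{3K}$. If instead $S$ is a $W$-supersolution and $w_s\le W_s$, then \eqref{eq:energy} still holds, and \eqref{eq:size} holds for $-S$.
\end{lem}

\begin{proof}
Fix $s$ and let $N=W_s+S_{s+1}-S_s$, so that $\|N\|\le3K$ and $\rho_s(N)\ge0$. Put $\gamma=4C_{3K}$ and $N'=N\vee(-2/\gamma)$. Monotonicity and (Q) give
\[
0\le\gamma\rho_s(N')\le\EE_s\big[\gamma N'+\tfrac14(\gamma N')^2\big]
=\EE_s\big[\big((1+\tfrac12\gamma N)^+\big)^2\big]-1\le\EE_s[e^{\gamma N}]-1.
\]
With $\lambda=2\gamma$ it follows that
\[
\EE_s[e^{\lambda N}]-1\ge\EE_s\big[(e^{\gamma N}-1)^2\big]\ge2\kappa\,\EE_s[N^2]
\]
for a constant $\kappa>0$. Next,
\[
e^{\lambda(S_{s+1}-S_s)}\ge e^{\lambda N}(1-\lambda W_s)
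=e^{\lambda N}+\lambda e^{\lambda N}(w_s-W_s)-\lambda w_s-\lambda(e^{\lambda N}-1)w_s,
\]
and the last term has absolute value at most $\kappa N^2+Cw_s^2$. Take conditional expectations and multiply by $e^{\lambda S_s}\in[e^{-\lambda K},e^{\lambda K}]$. For a constant $\kappa'>0$ we obtain
\[
\EE_s[e^{\lambda S_{s+1}}]-e^{\lambda S_s}\ge\kappa'\,\EE_s[N^2+w_s-W_s]-C\alpha_s(w_s).
\]
Now apply $\EE_t$ and sum over $s$. Since $\EE_s[N^2]\ge\Var_s(W_s+S_{s+1})$, this gives \eqref{eq:energy}. It also gives
\[
\lambda S_t\le e^{\lambda S_t}-1\le\EE_t[e^{\lambda S_T}-1]+C\Gamma\le\lambda e^{\lambda K}\EE_t[S_T^+]+C\Gamma,
\]
which is \eqref{eq:size}. For a supersolution, apply the result to $-S$, $-W$, $-w$ and the risk mapping $X\mapsto-\rho_s(-X)$, which also satisfies (Q).
\end{proof}

\section{Infinite-horizon optimal switching with randomly summable costs}\label{sec:infinite}

As in \cite{MMP}, the value process is
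\begin{equation}\label{eq:value}
V^i_t\coloneqq\essinf_{\xi\in\mcU^i_t}\ \limsup_{T\to\infty}\rho_{t,T}(W^\xi;0),
\end{equation}
and $\xi\in\mcU^i_t$ is optimal if it attains the infimum.

\begin{defn}
Let $\Lb$ be the space of bounded adapted processes $Y$ with $Y_t\to0$ almost surely, and let $\Ld$ be the subspace on which $\|Y_t\|\to0$.
\end{defn}

\begin{assumption}\label{ass:costs}
The processes $g$ and $c$ are bounded, and so is the process
\[
h_t\coloneqq\EE_t\Big[\sum_{s\ge t}a_s\Big],\qquad\text{where}\quad
a_s\coloneqq\sum_{j\in\mcI}\alpha_s\big(g_j(s)\big)+\sum_{i,j\in\mcI}\EE_s\big[c_{i,j}(s)^-\big].
\]
\end{assumption}

Under this assumption $h$ is a non-negative supermartingale with $\EE[h_t]\to0$, so $h\in\Lb$. For a strategy $\xi$ put
\[
w^\xi_s\coloneqq g_{\xi_s}(s)-c_{\xi_{s-1},\xi_s}(s)^-\le W^\xi_s.
\]
If $\|X\|,\|X'\|\le K$ then $\alpha_s(X)\le\alpha_s(X')+(1+2K)\EE_s[|X-X'|]$. Hence
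\begin{equation}\label{eq:alpha}
\alpha_s(w^\xi_s)\le Ca_s,\qquad\alpha_s(W^\xi_s)\le C\big(a_s+\EE_s[W^\xi_s-w^\xi_s]\big).
\end{equation}

\begin{assumption}\label{ass:risk}
One of the following holds.
\begin{enumerate}[(a)]
\item $\rho$ satisfies (C) and (S).
\item Each $\rho_t$ is convex, $\rho$ satisfies (Q), and there are $p>1$ and $L\ge0$ with
\begin{equation}\label{eq:slack}
\rho_{t,T}(pW^\xi;0)\le L\qquad\text{for all }i\in\mcI,\ t\le T,\ \xi\in\mcU^i_t.
\end{equation}
\end{enumerate}
\end{assumption}

In both cases (C) and (Q) hold. Finally, we will need the finite-horizon values to be uniformly bounded:
\begin{equation}\label{eq:B}
\sup_{0\le t\le T<\infty}\|V_{t,T}\|<\infty.
\end{equation}

\begin{rem}\label{rem:total}
We say that the problem has \emph{bounded total cost} if $|\tilde g_{i,j}(t)|\le k_t$ for $\mcG_{t+1}$-measurable random variables $k_t$ with $\sum_tk_t\le K$, where $K$ is a constant. The hypothesis of \cite{MMP} is the case of deterministic $k_t$. With bounded total cost we have $a_t\le C\,\EE_t[k_t]$, and backward induction gives $|\rho_{t,T}(pW^\xi;0)|\le p(K-\sum_{s<t}k_s)$ for $p\geq 1$. So Assumption \ref{ass:costs}, \eqref{eq:slack} and \eqref{eq:B} hold, whatever the risk mapping.
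\end{rem}

\subsection{Dynamic programming equations}

The tail of the problem need not be small in $L^\infty$, so \eqref{eq:nonexp} does not allow us to truncate the horizon. We use a comparison principle instead.

\begin{lem}\label{lem:comp}
Let Assumptions \ref{ass:costs} and \ref{ass:risk} hold, let $\xi\in\mcU^i_t$, and let $R$ be a bounded $W^\xi$-supersolution on $[t,\infty)$.
\begin{enumerate}[(i)]
\item The process $h^\xi_s\coloneqq\EE_s\big[\sum_{n\ge s}\alpha_n(W^\xi_n)\big]$, $s\ge t$, is bounded and tends to zero almost surely.
\item If $S$ is a bounded $W^\xi$-subsolution on $[t,\infty)$ and $\limsup_{T}(S_T-R_T)\le0$, then $S_t\le R_t$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $W=W^\xi$. Apply \eqref{eq:energy} to $R$ with $w=w^\xi$, use the first bound in \eqref{eq:alpha}, and let $T\to\infty$. This gives
\begin{equation}\label{eq:energyR}
\EE_s\Big[\sum_{n\ge s}\big(\Var_n(W_n+R_{n+1})+W_n-w^\xi_n\big)\Big]\le C,\qquad s\ge t.
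\end{equation}
By the second bound in \eqref{eq:alpha}, $h^\xi$ is bounded. It then tends to zero for the same reason as $h$, which proves (i). We prove (ii) separately in the two cases of Assumption \ref{ass:risk}.

\emph{Case (a).} Let $v_s=\Var_s(W_s+S_{s+1})+\Var_s(W_s+R_{s+1})$. By \eqref{eq:energyR}, and by (i) and \eqref{eq:energy} for $S$ with $w=W$, there is a constant $B$ with $\EE_s[\sum_{n\ge s}v_n]\le B$ for all $s\ge t$. Suppose that
\[
d\coloneqq\sup_{s\ge t}\|(S_s-R_s)^+\|>0.
\]
For $0<\delta<d$ put $U_s=d+\delta+R_s-S_s\ge\delta$, and let
\[
X=W_s+S_{s+1},\qquad X'=X+U_{s+1}=W_s+R_{s+1}+d+\delta.
\]
These variables are bounded by a constant $K$ independent of $s$ and $\delta$. Let $u$ be the corresponding function in (S). As $S$ is a subsolution and $R$ a supersolution, $\rho_s(X')-\rho_s(X)\le U_s$. Thus \eqref{eq:S} yields
\[
u(U_s)\ge\EE_s[u(U_{s+1})]-v_s,
\]
and by iteration $u(U_s)\ge\EE_s[u(U_T)]-B$ for all $T\ge s$. Since $u(U_T)\ge u(\delta)$ and $\liminf_TU_T>d$, Fatou's lemma gives $u(U_s)\ge u(d)-B$. By the definition of $d$ there is an $s$ for which $U_s\le2\delta$ with positive probability. Hence $u(2\delta)\ge u(d)-B$. Letting $\delta\downarrow0$ contradicts $u(0+)=-\infty$.

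\emph{Case (b).} Fix $\eps\in(0,1)$ and put $D=R+(S-R)/\eps$, so that $S=(1-\eps)R+\eps D$. By convexity,
\[
S_s\le(1-\eps)\rho_s(W_s+R_{s+1})+\eps\rho_s(W_s+D_{s+1})\le(1-\eps)R_s+\eps\rho_s(W_s+D_{s+1}).
\]
Therefore $D$ is a $W$-subsolution. Let $K$ bound $R$, let $1/p+1/p'=1$, and put $Z_T=(S_T-R_T)^+/\eps$. The aggregated risk is jointly convex in its arguments, so
\[
D_t\le K+\rho_{t,T}(W;Z_T)\le K+\tfrac1p\,\rho_{t,T}(pW;0)+\tfrac1{p'}\,\rho_{t,T}(0;p'Z_T).
\]
By \eqref{eq:size} with zero costs, the last term is at most $C_\eps\EE_t[Z_T]$, where $C_\eps$ does not depend on $T$. This tends to zero as $T\to\infty$. Hence $D_t\le K+L$, and so $S_t-R_t\le\eps(2K+L)$. Now let $\eps\downarrow0$.
\end{proof}

This leads to the verification theorem.

\begin{thm}\label{thm:ver}
Let Assumptions \ref{ass:costs} and \ref{ass:risk} and the bound \eqref{eq:B} hold.
\begin{enumerate}[(i)]
\item The value process satisfies $|V_t|\le Ch_t$, and it is the only solution in $\Lb$ of
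\begin{equation}\label{eq:bellman}
Y^i_t=\min_{j\in\mcI}\rho_t\big(\tilde g_{i,j}(t)+Y^j_{t+1}\big),\qquad i\in\mcI,\ t\ge0.
\end{equation}
\item For every $\zeta\in\Lb$ and $t\ge0$ we have $V_{t,T}(\zeta_T)\to V_t$ almost surely as $T\to\infty$.
\item Every strategy which is greedy for $V$ is optimal. Under Assumption \ref{ass:risk}(a), every optimal strategy is greedy for $V$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Comparison for the system.} Let $Y',Y''\in\Lb$ satisfy $Y'_s\le\Bell_sY'_{s+1}$ and $Y''_s\ge\Bell_sY''_{s+1}$ for all $s$. Take $\xi\in\mcU^i_t$ greedy for $Y''$. By locality, $S_s=(Y'_s)^{\xi_{s-1}}$ is a $W^\xi$-subsolution and $R_s=(Y''_s)^{\xi_{s-1}}$ is a $W^\xi$-supersolution. Since $t$ and $i$ are arbitrary, Lemma \ref{lem:comp} gives $Y'\le Y''$. In particular \eqref{eq:bellman} has at most one solution in $\Lb$.

\emph{Convergence.} Let $\zeta\in\Lb$. By \eqref{eq:B} and \eqref{eq:nonexp}, the variables $V_{s,T}(\zeta_T)$ are bounded uniformly in $s\le T$. The process $s\mapsto V^i_{s,T}(\zeta_T)$ is a $g_i$-subsolution. If $\xi\in\mcU^i_t$ is greedy for $V_{\cdot,T}(\zeta_T)$, then $s\mapsto V^{\xi_{s-1}}_{s,T}(\zeta_T)$ is a $W^\xi$-supersolution. Using \eqref{eq:size} with $w=g_i$ and with $w=w^\xi$ respectively, we get
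\[
|V_{t,T}(\zeta_T)|\le C\big(\EE_t[|\zeta_T|]+h_t\big).
\]
Let $\overline Y_t$ and $\underline Y_t$ be the component-wise upper and lower limits of $V_{t,T}(\zeta_T)$ as $T\to\infty$. Both are bounded in absolute value by $Ch_t$, so they belong to $\Lb$. For $n>t$ we have $\overline Y_t\le\Bell_t\big(\sup_{T\ge n}V_{t+1,T}(\zeta_T)\big)$, and (C) gives $\overline Y_t\le\Bell_t\overline Y_{t+1}$. Likewise $\underline Y_t\ge\Bell_t\underline Y_{t+1}$. By comparison $\overline Y\le\underline Y$. Thus the limit $Y$ exists and solves \eqref{eq:bellman}. By uniqueness it does not depend on $\zeta$.

\emph{Verification.} Taking $\zeta=0$ in \eqref{eq:finite} shows that $Y\le V$. Let $\xi\in\mcU^i_t$ be greedy for $Y$, and put $W=W^\xi$ and $R_s=Y_s^{\xi_{s-1}}$. Then $R_s=\rho_{s,T}(W;R_T)$, so the variables $\rho_{s,T}(W;0)$ are bounded uniformly in $t\le s\le T$. By (C), the process $S_s=\limsup_T\rho_{s,T}(W;0)$ is a bounded $W$-subsolution. By \eqref{eq:size} with $w=W$ we have $S_s\le Ch^\xi_s$, and $h^\xi_s\to0$ by Lemma \ref{lem:comp}(i). Lemma \ref{lem:comp}(ii) now gives
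\[
V^i_t\le S_t\le R_t=Y^i_t.
\]
Hence $Y=V$ and $\xi$ is optimal.

\emph{Necessity of \eqref{eq:greedy}.} Suppose that (S) holds and that $\xi\in\mcU^i_t$ is optimal. Put $W=W^\xi$ and $S_s=V_s^{\xi_{s-1}}$, so that $S$ is a $W$-subsolution. For $t\le s\le T$, \eqref{eq:finite} gives $\rho_{t,T}(W;0)\ge\rho_{t,s}(W;V^{\xi_{s-1}}_{s,T})$. Letting $T\to\infty$ and using (ii) and (C),
\[
V^i_t\ge\rho_{t,s}(W;S_s)\ge S_t=V^i_t.
\]
As this holds for both $s$ and $s+1$, we have $\rho_{t,s}(W;S_s)=\rho_{t,s}\big(W;\rho_s(W_s+S_{s+1})\big)$. The two terminal values are ordered. Applying Lemma \ref{lem:SQ}(ii) at times $t,\dots,s-1$ shows that they are equal, which is \eqref{eq:greedy} for $V$.
\end{proof}

\subsection{Relation to systems of RBS$\Delta$Es}

The following system is that of \cite[Definition 3.7]{MMP}. We leave out the boundary condition $Y\in\Ld$ imposed there.

\begin{defn}
Let $Y$, $M$ and $A$ be adapted $\R^m$-valued processes which are essentially bounded at each time. Suppose that $M_0=A_0=0$, that $\rho_t(\Delta M^i_{t+1})=0$ for all $i$ and $t$, and that $A$ is predictable and non-decreasing. The triple $(Y,M,A)$ solves the system of RBS$\Delta$Es if, for all $i\in\mcI$ and $t\le T$,
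\begin{equation}\label{eq:rbsde}
\begin{cases}
Y^i_t=Y^i_T+\sum_{s=t}^{T-1}\rho_s\big(g_i(s)+\Delta M^i_{s+1}\big)-(M^i_T-M^i_t)-(A^i_T-A^i_t),\\[2pt]
Y^i_t\le\min_{j\ne i}\rho_t\big(\tilde g_{i,j}(t)+Y^j_{t+1}\big),\\[2pt]
\sum_{s\ge0}\big(Y^i_s-\min_{j\ne i}\rho_s(\tilde g_{i,j}(s)+Y^j_{s+1})\big)\Delta A^i_{s+1}=0.
\end{cases}
\end{equation}
\end{defn}

The next lemma is implicit in the proof of \cite[Theorem 2.6]{MMP}. It needs neither of our assumptions.

\begin{lem}\label{lem:equiv}
A triple solves \eqref{eq:rbsde} if and only if $Y$ solves \eqref{eq:bellman}, $M_0=A_0=0$, and
\begin{equation}\label{eq:MA}
\Delta M^i_{t+1}=Y^i_{t+1}-\rho_t(Y^i_{t+1}),\qquad\Delta A^i_{t+1}=\rho_t\big(g_i(t)+Y^i_{t+1}\big)-Y^i_t.
\end{equation}
\end{lem}

\begin{proof}
The first line of \eqref{eq:rbsde} with $T=t+1$ shows that $Y^i_{t+1}-\Delta M^i_{t+1}$ is $\mcG_t$-measurable. Since $\rho_t(\Delta M^i_{t+1})=0$, it equals $\rho_t(Y^i_{t+1})$. Substituting back gives \eqref{eq:MA}. Conversely, \eqref{eq:MA} implies the first line, the condition on $M$, and the predictability of $A$.

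Given \eqref{eq:MA}, the monotonicity of $A$ and the second line together say that $Y_t\le\Bell_tY_{t+1}$. The summands in the third line are then non-positive, and they all vanish exactly when $Y_t=\Bell_tY_{t+1}$ for all $t$.
\end{proof}

\begin{thm}\label{thm:rbsde}
Let Assumptions \ref{ass:costs} and \ref{ass:risk} hold. The system \eqref{eq:rbsde} has a solution with $Y\in\Lb$ if and only if \eqref{eq:B} holds. Such a solution is unique, and $Y=V$.
\end{thm}

\begin{proof}
If $Y$ is a bounded solution then $Y_t=V_{t,T}(Y_T)$ by Lemma \ref{lem:equiv}. So $\|V_{t,T}\|\le\|Y_t\|+\|Y_T\|$ by \eqref{eq:nonexp}, and \eqref{eq:B} holds. The other assertions follow from Theorem \ref{thm:ver} and Lemma \ref{lem:equiv}.
\end{proof}

\subsection{The special case of uniformly vanishing values}

In the smaller space $\Ld$ no condition on the risk mapping is required, and the truncation argument of \cite{MMP} yields an exact criterion.

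\begin{prop}\label{prop:uniform}
Let $\rho$ be any conditional risk mapping and let the costs be arbitrary elements of $L^\infty_\mcF$. The system \eqref{eq:rbsde} has a solution with $Y\in\Ld$ if and only if $\eps_t\coloneqq\sup_{T\ge t}\|V_{t,T}\|\to0$. Such a solution is unique and $Y=V$. In this case every strategy greedy for $V$ is optimal, and $\|V_{t,T}(\zeta_T)-V_t\|\to0$ for every $\zeta\in\Ld$.
\end{prop}

\begin{proof}
For $t\le T\le T'$, \eqref{eq:nonexp} gives $\|V_{t,T'}-V_{t,T}\|\le\eps_T$. If $\eps_T\to0$ then $V_{t,T}$ converges in $L^\infty$, and the limit solves \eqref{eq:bellman} and has norm at most $\eps_t$.

Conversely, any solution $Y\in\Ld$ satisfies $\|Y_t-V_{t,T}(\zeta_T)\|\le\|Y_T-\zeta_T\|$. This gives $\eps_t\le2\sup_{s\ge t}\|Y_s\|\to0$, the convergence of $V_{t,T}(\zeta_T)$ to $Y_t$, and uniqueness. By \eqref{eq:finite}, $\rho_{t,T}(W^\xi;0)\ge Y^i_t-\|Y_T\|$ for all $\xi\in\mcU^i_t$, while $\rho_{t,T}(W^\xi;0)\le Y^i_t+\|Y_T\|$ if $\xi$ is greedy for $Y$. Let $T\to\infty$.
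\end{proof}

Under the hypothesis of \cite{MMP} we have $\eps_t\le\sum_{s\ge t}k_s$, so this recovers \cite[Theorems 3.5 and 3.9]{MMP}.

\section{Necessary conditions for law-invariant risk measures}\label{sec:nec}

By a \emph{law-invariant risk measure} we mean a real function $r$ on the compactly supported probability laws on $\R$, Borel for the weak topology, with the following properties. Writing $r(X)$ for its value at the law of $X$, we have $r(0)=0$, $r(X+x)=r(X)+x$ for $x\in\R$, and $r(X)\le r(X')$ if $X\le X'$. On any filtered probability space it induces the conditional risk mapping
\[
\rho_t(X)=r\big(\PP(X\in\cdot\mid\mcG_t)\big).
\]
We say that $r$ is convex, or satisfies (C), (S) or (Q), if it does so on $L^\infty[0,1]$ with the trivial filtration. Every induced mapping then has the same property. To see this, apply the property under a regular conditional law of $(X,X')$ or of $(X,X_1,X_2,\dots)$.

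We call a switching problem \emph{well posed} if \eqref{eq:rbsde} has exactly one solution with $Y\in\Lb$, and $Y=V$ for this solution.

\subsection{General risk measures}

\begin{thm}\label{thm:nec}
For a law-invariant risk measure $r$ the following are equivalent.
\begin{enumerate}[(i)]
\item $r$ satisfies (C) and (S).
\item On every filtered probability space, every switching problem satisfying Assumption \ref{ass:costs} and \eqref{eq:B} is well posed.
\end{enumerate}
\end{thm}

The problems which we construct to prove necessity have $g_i=W$ for all $i$ and $c=0$, with $W_t$ measurable with respect to $\mcG_{t+1}$. All components of a solution then coincide, and \eqref{eq:bellman} reads $Y_t=\rho_t(W_t+Y_{t+1})$. We begin with the consequences of well-posedness for bounded total cost.

\begin{lem}\label{lem:necQ}
If on every filtered probability space every problem with bounded total cost is well posed, then $r$ satisfies (C) and (Q).
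\end{lem}

\begin{proof}
\emph{Property (C).} Since $\inf_{l\ge n}X_l\le X_n\le\sup_{l\ge n}X_l$, it suffices to consider a bounded monotone sequence $(X_n)_{n\ge0}$ with limit $X$. Let $\mcG_0$ be trivial, and for $t\ge1$ let $\mcG_t=\mcF$. Put $W_0=X_0$ and $W_t=X_t-X_{t-1}$. The total cost is bounded, $V_0=\lim_nr(X_n)$ and $V_1=X-X_0$. Equation \eqref{eq:bellman} at time $0$ gives $\lim_nr(X_n)=r(X)$.

\emph{Property (Q).} Suppose that, for some $K$, the bound $r(X)-\EE[X]\le C\Var(X)$ for $\|X\|\le K$ fails for every $C$. Put $L=2K$. Subtracting $r(X)$ from suitable variables $X$, we find $Z_n$, $n\ge1$, with
\[
\|Z_n\|\le L,\qquad r(Z_n)=0,\qquad d_n\coloneqq-\EE[Z_n]>2^{n+1}(2+2L)\Var(Z_n).
\]
Let $N_n=\lceil2/d_n\rceil+1$. Then $2\le N_nd_n\le2+2L$, and so $N_n\Var(Z_n)\le2^{-n-1}$. Put $T_0=0$ and $T_n=T_{n-1}+N_n$. Let $\bbG$ be generated by independent variables $(\chi_t)_{t\ge1}$, where $\chi_t$ has the law of $Z_n$ for $T_{n-1}<t\le T_n$.

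On $[T_{n-1},T_n]$ let $D^n$ be the random walk which starts from $1$, has increments $\chi_t$, and is stopped on leaving $(0,2)$. Then $\rho_t(D^n_{t+1})=D^n_t$. Let $F_n=\{D^n_{T_n}>0\}$. On $F_n$ the walk either reaches $[2,\infty)$ or stays in $(0,2)$ for all $N_n$ steps. In both cases a partial sum of the centred increments is at least $1$. Kolmogorov's inequality therefore gives $\PP(F_n)\le2^{-n-1}$.

Let $G_n$ be the complement of $F_1\cup\dots\cup F_{n-1}$, and put
\begin{equation}\label{eq:lump}
W_{T_n-1}=(2+L)\ett_{F_n\cap G_n}\quad(n\ge1),\qquad W_t=0\ \text{ at all other times}.
\end{equation}
The total cost is at most $2+L$, and $V_{t,T}$ is non-decreasing in $T$. Since $W_{T_n-1}\ge\ett_{G_n}D^n_{T_n}$ and $G_n\in\mcG_{T_{n-1}}$, monotonicity and locality give
\begin{equation}\label{eq:stuck}
V_{T_{n-1}}\ge V_{T_{n-1},T_n}=\rho_{T_{n-1},T_n}(0;W_{T_n-1})\ge\ett_{G_n}.
\end{equation}
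As $\PP(\bigcap_nG_n)\ge1/2$, we conclude that $V\notin\Lb$, a contradiction.

If the lower bound in (Q) fails, carry out this construction for the risk measure $X\mapsto-r(-X)$ and change the sign of the costs. This changes the sign of each $V_{t,T}$, and again $V\notin\Lb$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Theorem \ref{thm:rbsde} shows that (i) implies (ii). Assume (ii). By Remark \ref{rem:total} and Lemma \ref{lem:necQ}, (C) and (Q) hold. To prove (S), we fix $K,\eta,\Lambda>0$ and construct a function $H$ as in Lemma \ref{lem:build}.

\emph{Step 1: an extremal function.} A \emph{plan} from $y>0$ is defined on a finite probability space with a filtration $\{\mcG_t\}_{t\le T}$, where $1\le T<\infty$ and $\mcG_0$ is trivial. It consists of $\mcG_{t+1}$-measurable variables $X_t$ with $|X_t|\le K$ and an adapted process $U$ with values in $(0,\eta]$, such that $U_0=y\wedge\eta$ and
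\begin{equation}\label{eq:plan}
U_t\ge\rho_t(X_t+U_{t+1})-\rho_t(X_t),\qquad t<T.
\end{equation}
Its \emph{price} at time $t$ is
\[
\Pi_t=\EE_t\Big[\sum_{s=t}^{T-1}\Var_s(X_s)+\Lambda\ett_{\{U_T<\eta\}}\Big].
\]
Let $H(y)$ be the infimum of $\Pi_0$ over all plans from $y$. A plan may be \emph{frozen} from any stopping time on, by taking $X=0$ and keeping $U$ constant. Freezing from time $0$ shows that $0\le H\le\Lambda$ and that $H=0$ on $[\eta,\infty)$. Raising $U_0$ preserves \eqref{eq:plan}, so $H$ is non-increasing.

Let $X$ and $U$ take finitely many values, with $|X|\le K$ and $U>0$, and let $y=r(X+U)-r(X)$. Then $y\wedge\eta\ge r(X+U\wedge\eta)-r(X)$. So a plan from $y$ may begin with $X_0=X$ and $U_1=U\wedge\eta$. Continue it, for each value of $(X,U)$, by a nearly optimal plan from the value of $U$, adding frozen steps to equalise the lengths. This proves
\[
H\big(r(X+U)-r(X)\big)\le\EE[H(U)]+\Var(X).
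\]

\emph{Step 2: $H(0+)\ge\Lambda/2$.} Suppose not. For each $y\in(0,\eta)$ choose a plan from $y$ with $\Pi_0<\Lambda/2$, and freeze it from the first time at which $\Pi_t>\Lambda$. From that time on the new price is at most $\Lambda$, so the price at earlier times does not increase. The resulting plan satisfies
\[
\Pi_0<\Lambda/2,\qquad\Pi_t\le\Lambda\ \text{ for all }t,\qquad\PP(U_T=\eta)>1/2.
\]
Run the plan from $\eta/2$. Whenever a plan ends at a level $y<\eta$, continue with an independent copy of the plan from $y$. When a plan ends at $\eta$, freeze forever. This defines a finitely branching tree, and we give its path space the corresponding probability and natural filtration. On this space \eqref{eq:plan} holds for all $t\ge0$, almost surely $U_t=\eta$ for all large $t$, and
\[
\EE_t\Big[\sum_{s\ge t}\Var_s(X_s)\Big]\le\Lambda+\sum_{l\ge0}2^{-l}\,\frac\Lambda2=2\Lambda.
\]
Here the first term accounts for the current plan and the series for the later ones.

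Take the costs $W_t=X_t-\rho_t(X_t)$. By (Q), $|\EE_t[W_t]|\le C_K\Var_t(X_t)$. Since $\|W_t\|\le2K$, also $\EE_t[W_t^2]\le\Var_t(X_t)+2K|\EE_t[W_t]|$. Thus Assumption \ref{ass:costs} holds. As $\rho_t(W_t)=0$, we have $V_{t,T}=0$, so \eqref{eq:B} holds and the zero process solves \eqref{eq:bellman}.

By \eqref{eq:plan}, $R=U-\eta\in\Lb$ is a $W$-supersolution. Hence $\rho_{t,T}(W;R_T)\in[-\eta,0]$ decreases, as $T\to\infty$, to a limit $Y_t\le R_t$. By (C), $Y$ solves \eqref{eq:bellman}. Lemma \ref{lem:apriori} gives
\[
-\rho_{t,T}(W;R_T)\le C\big(\EE_t[|R_T|]+h_t\big),
\]
so $|Y_t|\le Ch_t$ and $Y\in\Lb$. But $Y_0\le-\eta/2$. By Lemma \ref{lem:equiv} the system \eqref{eq:rbsde} has two solutions, which contradicts (ii).

Lemma \ref{lem:build} now yields (S).
\end{proof}

\begin{rem}
If $r$ is positively homogeneous and satisfies (Q), then replacing $X$ by $\eps X$ and letting $\eps\downarrow0$ gives $r=\EE$. So by Lemma \ref{lem:necQ} every nonlinear positively homogeneous $r$, such as value at risk, average value at risk or mean-semideviation, admits a problem with bounded total cost which is not well posed. Particular problems may still be well behaved, as in Proposition \ref{prop:uniform} or \cite{CR}.
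\end{rem}

\subsection{The special case of convex risk measures}

Let $r$ be convex and satisfy (Q). For $X\in L^\infty[0,1]$ let $\partial r(X)$ be the set of probability densities $q$ such that $r(X+Z)\ge r(X)+\EE[qZ]$ for all bounded $Z$. By Lemma \ref{lem:QC} this set is not empty. We consider the following condition.
\begin{description}
\item[(D)] For all $K,\eps>0$ there is $\delta>0$ such that $\PP(q<\delta)\le\eps\Var(X)$ whenever $\|X\|\le K$ and $q\in\partial r(X)$.
\end{description}

\begin{thm}\label{thm:convex}
Let $r$ be a convex law-invariant risk measure.
\begin{enumerate}[(i)]
\item All problems with bounded total cost, on all filtered probability spaces, are well posed if and only if $r$ satisfies (Q).
\item All problems satisfying Assumption \ref{ass:costs} and \eqref{eq:B}, on all filtered probability spaces, are well posed if and only if $r$ satisfies (Q) and (D).
\end{enumerate}
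\end{thm}

\begin{proof}
In (i), necessity is Lemma \ref{lem:necQ}. Sufficiency follows from Remark \ref{rem:total} and Theorem \ref{thm:rbsde} under Assumption \ref{ass:risk}(b). For (ii), by Theorem \ref{thm:nec} and Lemmas \ref{lem:SQ} and \ref{lem:QC}, it remains to show that (S) and (D) are equivalent under (Q).

\emph{(S) implies (D).} Let $u$ correspond to $K+2$. Choose $b\in(0,1)$ with $u(1)-u(b)\ge3+3/\eps$, and then $\delta\in(0,1)$ with $\delta u'\le1$ on $[b,b+1]$. Let $\|X\|\le K$, $q\in\partial r(X)$, $F=\{q<\delta\}$, $\pi=\PP(F)$ and $U=b+\ett_F$. Then
\[
r(X)-r(X-U)\le\EE[qU]\le b+\delta\pi,\qquad\Var(X-U)\le2\Var(X)+2\pi.
\]
Applying \eqref{eq:S} to the pair $X-U$, $X$ gives
\[
u(b)+\pi\ge u(b+\delta\pi)\ge u(b)+\pi(3+3/\eps)-3\Var(X)-2\pi,
\]
that is, $\pi\le\eps\Var(X)$.

\emph{(D) implies (S).} We use Lemma \ref{lem:build}, in which we may assume $K,\Lambda\ge1$. Let $\|X\|\le K$, $v=\Var(X)$ and $q\in\partial r(X)$. Put $\psi=(q-1)\wedge1$ and $\kappa=1/(4C_{K+1})$. By the subgradient inequality and (Q),
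\[
\kappa\,\EE[(q-1)\psi]\le C_{K+1}\big(\Var(X+\kappa\psi)+v\big)\le3C_{K+1}v+\tfrac12\kappa\,\EE[\psi^2].
\]
Since $\psi^2\le(q-1)\psi$, we obtain $\EE[(q-1)\psi]\le24C_{K+1}^2v$.

Take $\delta\in(0,1)$ from (D) with $\eps=1/(2\Lambda K^2)$, and let $F=\{q<\delta\}$ and $\pi=\PP(F)$. Then $\pi\le1/2$ and $\Lambda\pi\le v/2$. Off $F$ we have $q-1-\log q\le\delta^{-2}(q-1)\psi$. Also $\EE[(q-1)\ett_{F^c}]=\EE[(1-q)\ett_F]\ge0$. Hence there is $C'>0$, depending only on $r$, $K$ and $\Lambda$, with
\[
\log(1-\pi)+\EE[\log q\mid F^c]\ge-C'v.
\]
Define $\beta\in(0,\eta)$ by $\log(\eta/\beta)=2C'\Lambda$, and put
\[
H(y)=\frac1{2C'}\log\frac{\eta}{(y+\beta)\wedge\eta}.
\]
This function is non-increasing, vanishes on $[\eta,\infty)$ and has $H(0+)=\Lambda$. Let $U>0$ take finitely many values, and put $U'=(U+\beta)\wedge\eta\in[\beta,\eta]$. Jensen's inequality, conditionally on $F^c$, gives
\begin{align*}
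\log\EE[qU']&\ge\log(1-\pi)+\EE[\log q+\log U'\mid F^c]\\
&\ge\EE[\log U']-C'v-\pi\log(\eta/\beta)\ \ge\ \EE[\log U']-2C'v.
\end{align*}
For $y=r(X+U)-r(X)\ge\EE[qU]$ we have $(y+\beta)\wedge\eta\ge\EE[qU']$. Therefore $H(y)\le\EE[H(U)]+v$, as Lemma \ref{lem:build} requires.
\end{proof}

\begin{rem}
When a convex $r$ violates (Q), even the convergence of the finite-horizon values fails for some problem with bounded total cost. First note that $r\ge\EE$. For a variable on finitely many equally likely outcomes this follows by averaging over cyclic permutations, and in general by approximating the quantile function from below. So it is the upper bound in (Q) which fails. Take $W$ from \eqref{eq:lump} and refund each payment one period later, so that the costs are $W_t-W_{t-1}$ with $W_{-1}=0$. For these costs $V_{0,T}=\rho_{0,T}(0;W_{T-1})$. This is zero for $T=T_n+1$. By \eqref{eq:stuck} and $r\ge\EE$, it is at least $\PP(G_n)\ge1/2$ for $T=T_n$.
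\end{rem}

\section{Example: Shortfall risk measures}\label{sec:shortfall}

Let $\ell\colon\R\to\R$ be continuous and non-decreasing, with $x\ell(x)>0$ for $x\ne0$. The associated shortfall risk measure (see \cite{FS} for convex $\ell$) is
\[
r(X)=\inf\{x\in\R:\EE[\ell(X-x)]\le0\}.
\]
Write $\ell[x,y]=(\ell(x)-\ell(y))/(x-y)$ for $x\ne y$, and set $\ell[x,x]=1$.

\begin{prop}\label{prop:shortfall}
Suppose that for every bounded interval there are $\delta,C>0$ such that $\ell[x,y]\ge\delta$ and $|\ell[x,y]-1|\le C(|x|+|y|)$ for all $x,y$ in that interval. Then $r$ satisfies (C) and (S).
\end{prop}

\begin{proof}
Let $\|X\|,\|X'\|\le K$, and put $Z=\ell[X'-r(X'),X-r(X)]$ and $q=Z/\EE[Z]$. Subtracting the equations $\EE[\ell(X'-r(X'))]=0$ and $\EE[\ell(X-r(X))]=0$ gives
\begin{equation}\label{eq:linear}
r(X')-r(X)=\EE[q(X'-X)].
\end{equation}
Both $Z$ and $q$ lie between positive constants depending only on $K$ and $\ell$. This proves (C). Taking $X'=\EE[X]$ in \eqref{eq:linear} shows that $\EE[(X-r(X))^2]\le C\Var(X)$. For general $X'$ it follows that
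\[
-\EE[\log q]=\EE[q-1-\log q]\le C\,\EE[(Z-1)^2]\le C'\big(\Var(X)+\Var(X')\big).
\]
By \eqref{eq:linear} and Jensen's inequality, \eqref{eq:S} holds with $u(y)=(\log y)/C'$.
\end{proof}

The proposition covers every $\ell\in C^2$ with $\ell(0)=0$ and $\ell'>0$, after scaling so that $\ell'(0)=1$. The choice $\ell(x)=(e^{\theta x}-1)/\theta$, with $\theta\ne0$ of either sign, gives the entropic risk measure. The function $\ell=\sinh$ is an example which is neither convex nor concave.

The two criteria in Theorem \ref{thm:convex} are different. Take $\ell(x)=x\vee(-1)$, for which $r$ is convex and $r\ge\EE$. Let $\EE[X]=0$ and $v=\Var(X)\le1$. Since $(-X-\frac12)^+\le X^2/2$,
\[
\EE[\ell(X-v/2)]=-v/2+\EE[(v/2-X-1)^+]\le0.
\]
So $r(X)\le v/2$, and (Q) follows, the case $v>1$ being trivial. Now toss a fair coin at times $1,2,\dots$, let $\tau$ be the time of the first tail, and put $W_t=\ett_{\{\tau>t+1\}}-\ett_{\{\tau=t+1\}}$. With $g_i=W$ and $c=0$, Assumption \ref{ass:costs} holds and $V_{t,T}=0$. Yet $Y_t=y\ett_{\{\tau>t\}}$ belongs to $\Lb$ and solves \eqref{eq:bellman} for every $y\ge0$.

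\section{Example: A plant with a random lifetime}\label{sec:plant}

Consider a plant which fails at a stopping time $\tau$, where $\PP(\tau>t+1\mid\mcG_t)\le\pi<1$ for all $t$. Its running costs are arbitrary, possibly unobserved, random variables with $|g_i(t)|\le k\ett_{\{\tau>t\}}$. Its switching costs are non-negative constants, and nothing is discounted. As in the hydropower application of \cite{MMP}, risk is measured by an entropic mapping,
\[
\rho_t(X)=\theta^{-1}\log\EE_t[e^{\theta X}],\qquad\theta\ne0.
\]
Then $h_t\le C\,\EE_t[(\tau-t)^+]\le C/(1-\pi)$, so Assumption \ref{ass:costs} holds. Monotonicity gives
\[
|V_{t,T}|\le|\theta|^{-1}\log\EE_t\big[e^{|\theta|k(\tau-t)^+}\big],
\]
which is uniformly bounded when $\pi e^{|\theta|k}<1$. Under this condition Theorems \ref{thm:ver} and \ref{thm:rbsde} apply. The larger solution space is needed here. If $\tau$ is unbounded and $g_i(t)=k\ett_{\{\tau>t\}}$ for all $i$, with $k>0$, then $\|V_{t,t+1}\|=k$ for all $t$. By Proposition \ref{prop:uniform} there is then no solution in $\Ld$.

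Finally, boundedness of $h$ cannot be relaxed to $\EE[h_0]<\infty$, even for the entropic mapping. Take $\theta=1$. Let $\Sigma$ be a random walk started from $1$ and absorbed at $0$, which steps up by $1$ with probability $1/3$ and down by $1$ with probability $2/3$. Put $g_i(t)=(\Sigma_{t+1}-\Sigma_t)\log2$ and $c=0$. The absorption time is integrable, so $\EE[h_0]<\infty$. Since $\EE_t[2^{\Sigma_{t+1}-\Sigma_t}]=1$, we have $V_{t,T}=0$ and
\[
\EE_t\big[2^{\Sigma_{t+1}-\Sigma_t}(2-2^{-\Sigma_{t+1}})\big]=2-2^{-\Sigma_t}.
\]
Thus both $0$ and $\log(2-2^{-\Sigma_t})$ are solutions of \eqref{eq:bellman} in $\Lb$.

\appendix

\section{Properties of conditional risk mappings}

\begin{lem}\label{lem:SQ}
Suppose that $\rho$ satisfies (S). Then
\begin{enumerate}[(i)]
\item $\rho$ satisfies (Q);
\item $\rho$ is strongly sensitive: if $X\le X'$ and $\rho_t(X)=\rho_t(X')$, then $X=X'$.
\end{enumerate}
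\end{lem}

\begin{proof}
(i) Let $u$ correspond to $K+1$. Since $u(0+)=-\infty$, there is an interval $I=[b-\beta,b+\beta]\subset(0,1)$, with $\beta>0$, on which $u'$ is bounded below by a positive constant. Let $\|X_1\|,\|X_2\|\le K$, suppose that $Z=X_2-X_1$ satisfies $\|Z\|\le\beta$, and put $v=\Var_t(X_1)+\Var_t(X_2)$. Apply \eqref{eq:S} to $X_1$ and $X_2+b$. Taylor's formula and $\Var_t(Z)\le2v$ give
\[
u\big(b+\rho_t(X_2)-\rho_t(X_1)\big)\ge\EE_t[u(b+Z)]-v\ge u\big(b+\EE_t[Z]\big)-Cv.
\]
All arguments of $u$ lie in $I$, so $\rho_t(X_2)-\rho_t(X_1)\ge\EE_t[Z]-Cv$. Exchanging $X_1$ and $X_2$, we find that
\[
|\rho_t(X_2)-\rho_t(X_1)-\EE_t[Z]|\le Cv.
\]
For $\|X\|\le K$ and $n=\lceil K/\beta\rceil$, sum this over the pairs $X_1=(l-1)X/n$, $X_2=lX/n$ with $l=1,\dots,n$.

(ii) Let $0<\delta<\eta<1$. Apply \eqref{eq:S} to $X$ and $X'+\delta$, with $u$ independent of $\delta$, and take expectations. This gives
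\[
u(\delta)\ge u(\delta)+\big(u(\eta)-u(\delta)\big)\PP(X'-X\ge\eta)-C.
\]
Letting $\delta\downarrow0$ shows that $\PP(X'-X\ge\eta)=0$.
\end{proof}

\begin{lem}\label{lem:QC}
A convex conditional risk mapping which satisfies (Q) also satisfies (C). If $r$ is a convex law-invariant risk measure satisfying (Q), then $\partial r(X)\ne\emptyset$ for every $X\in L^\infty[0,1]$.
\end{lem}

\begin{proof}
By (Q), $\rho_t(Z)\le(1+LC_L)\EE_t[Z]$ when $0\le Z\le L$. For $\|X\|,\|X'\|\le K$ and $\eps\in(0,1)$, convexity therefore gives
\[
\rho_t(X')\le(1-\eps)\rho_t(X)+\eps\rho_t\Big(X+\frac{X'-X}\eps\Big)\le\rho_t(X)+2\eps K+C_{K,\eps}\,\EE_t[|X'-X|].
\]
The same holds with $X$ and $X'$ exchanged, and (C) follows by dominated convergence.

Being convex and Lipschitz, $r$ has a subgradient $\mu\in(L^\infty)^*$ at $X$. By monotonicity and translation invariance, $\mu$ is a finitely additive probability. Since $\mu(F)\le r(X+\ett_F)-r(X)$, property (C) shows that $\mu$ is countably additive. It vanishes on null sets, so it has a density.
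\end{proof}

\begin{lem}\label{lem:build}
Let $r$ be a law-invariant risk measure. Suppose that for all $K,\eta,\Lambda>0$ there is a bounded non-increasing function $H$ on $(0,\infty)$, with $H=0$ on $[\eta,\infty)$ and $H(0+)\ge\Lambda/2$, such that
\begin{equation}\label{eq:H}
H\big(r(X+U)-r(X)\big)\le\EE[H(U)]+\Var(X)
\end{equation}
whenever $X$ and $U$ take finitely many values, $|X|\le K$ and $U>0$. Then $r$ satisfies (S).
\end{lem}

\begin{proof}
Fix $K$. For $n\ge1$ let $H_n$ correspond to $\eta=1/n$ and $\Lambda=2^{n+2}$, and choose $y_n>0$ with $H_n(2y_n)\ge2^n$. Let $\varphi_n$ be a smooth probability density with compact support in $(0,y_n)$, and put
\[
\bar H_n(y)=\int H_n(y+x)\varphi_n(x)\,dx.
\]
Then $\bar H_n$ is smooth and non-increasing, vanishes on $[1/n,\infty)$, and is at least $2^n$ on $(0,y_n)$. Replacing $U$ by $U+x$ in \eqref{eq:H} and integrating shows that $\bar H_n$ also satisfies \eqref{eq:H}.

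The sum $u=-\sum_{n\ge1}2^{-n}\bar H_n$ is locally finite on $(0,\infty)$. So $u$ is smooth and non-decreasing, $u(0+)=-\infty$, and
\[
u\big(r(X+U)-r(X)\big)\ge\EE[u(U)]-\Var(X)
\]
for $X$ and $U$ as in the statement. By uniform approximation this extends to all $X$ with $\|X\|\le K$ and all bounded $U$ which are bounded below by a positive constant. This implies \eqref{eq:S}.
\end{proof}

\end{document}
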